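# Limits of Data Reduction for Covariates Fine Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum, Levin and Rao showed that selection and matching under fine balance are fixed-parameter tractable in the number $K$ of level intersections. We study how far the data of these problems can be reduced as a function of $K$. Selection can be compressed in polynomial time to $O(K^{4/3})$ bits. When the input is a table of counts in binary, the exponent $4/3$ is optimal unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Under the same assumption, matching has no compression of polynomial size, even with two covariates and $0/1$ distances. With integer distances at most $W$, it has a randomized compression to $2^{O(\sqrt K)}W$ bits. Lowering the exponent $1/2$ would give nondeterministic circuits of size $2^{O(r^{1-\epsilon})}$ for the unsatisfiability of 3-CNF formulas in $r$ variables. For summaries that must remain valid after a few records are corrected, we prove the lower bounds $\Omega(K^{4/3})$ and $2^{\Omega(\sqrt K)}$ with no assumption.

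## 1. Introduction

An observational study compares a treatment group with a control group that was not formed by randomization. Fine balance [18] reduces the resulting bias by selecting samples so that each nominal covariate has the same distribution in the two groups. A study may contain a very large number of samples while its covariates take few values. It is then natural to ask whether the data can be replaced, before any hard optimization is done, by a summary whose size depends only on the covariates.

We use the notation of Hochbaum, Levin and Rao [12]. The treatment group $\mathcal T$ has $n$ samples and the control group has $n'$. Covariate $p\in\{1,\dots,P\}$ splits the treatment group into *levels* $L_{p,1},\dots,L_{p,k_p}$, and the control group into levels $L'_{p,1},\dots,L'_{p,k_p}$. A choice of one level from each covariate is a *level intersection*, so there are $K=\prod_p k_p$ of them. Throughout, $\kappa$ is a fixed positive integer.

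**Definition 1.1** ($\kappa$-fine-balance). A set $S$ of treatment samples and a set $S'$ of control samples are *$\kappa$-finely balanced* if $\kappa|S\cap L_{p,i}|=|S'\cap L'_{p,i}|$ for all $p$ and $i$.

Three problems are studied in [12].

- The *selection* problem $\kappa$-FBS maximizes $|S|$ over balanced pairs $(S,S')$.
- The *matching* problem $\kappa$-BM has a distance between each treatment sample and each control sample. It assigns $\kappa$ controls to every treatment sample, using no control twice, so that the assigned controls are balanced with $\mathcal T$ and the total distance is minimum.
- The problem $\kappa$-MSBM minimizes the same cost over the pairs $(S,S')$ that are optimal for $\kappa$-FBS.

The prefix is dropped when $\kappa=1$. We treat these as decision problems that compare the optimum with a given threshold $B$. An instance of $\kappa$-FBS is determined by its *counts*, the numbers of treatment and control samples in each level intersection.

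**Definition 1.2** (compression). A *compression of size $g(K)$* is a polynomial time algorithm that maps each instance to a string of at most $g(K)$ bits which determines the answer. A randomized compression must give the correct answer with probability at least $2/3$. The time needed to decode the string is not restricted.

For example, any polynomial time rule that produces a smaller equivalent study, or kernel, is a compression. Our second notion drops the time limit, and asks instead that the summary survive small changes in the data.

**Definition 1.3** (correctable summary). A *correction* moves one treatment sample to another level intersection and leaves the distances unchanged. It is specified by the old and the new intersection. A *correctable summary* of an instance of $\kappa$-FBS or $\kappa$-BM is a possibly random string with the following property. For each list of at most $K$ corrections, the answer for the corrected instance can be recovered from the string and the list with probability at least $2/3$.

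### 1.1. Related literature

Matching with fine balance on one covariate is a network flow problem [18]. Balancing three covariates is NP-hard [2, 12], and so is matching with two [12]. Using Lenstra's algorithm [16], Hochbaum, Levin and Rao solved $\kappa$-FBS, $\kappa$-BM and MSBM in time $2^{\mathrm{poly}(K)}$ times a polynomial in the input length. This gives compressions whose size is at least exponential in $K$. We know of no earlier study of compression for these problems.

Lower bounds on compression go back to Fortnow and Santhanam [10], and Drucker [7] extended them to randomized algorithms. The bounds of Dell and Marx [6] for hypergraph matching count hyperedges, which in our terms is one bit per level intersection. Jansen, Roy and Włodarczyk [13] showed that large weights raise the optimal exponent for exact-weight clique, and our bound for selection is an effect of the same kind. Kratsch [14] ruled out polynomial compression for integer programs with few variables and constraints. Those programs have large coefficients, which fine balance constraints do not have.

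Our constructions use several known ideas. The simulation of linear systems by three covariates adapts the universality theorem of De Loera and Onn [4]. The folding in Lemma 2.2 is in the spirit of Ben-Tal and Nemirovski [1] and Yarotsky [20]. Fischer and Rabin [9] used Chinese remaindering to define multiplication concisely. The upper bounds combine the proximity argument of Cook et al. [3] with algebraic compression in the style of Kratsch and Wahlström [15, 19]. Proximity and algebraic methods were combined for exact matroid problems in [8].

### 1.2. Contributions

The conditional results use one of two assumptions.

**(A)** $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

**(B)** There is no $\epsilon>0$ such that the unsatisfiable 3-CNF formulas in $r$ variables are recognized by nondeterministic circuits of size $2^{O(r^{1-\epsilon})}$.

Assumption (A) is standard. Assumption (B) is stronger, and is a nonuniform nondeterministic form of the Satisfiability Hypothesis [17]. We do not use the Exponential Time Hypothesis, for which refutations were announced in 2026 (see [17]).

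Table 1 lists the results. The upper bounds hold for any number of covariates. The lower bounds hold already for selection with three covariates, and for matching with two covariates and $0/1$ distances. All the lower bounds allow randomization.

**Table 1.** Sizes in bits. Distances are integers in $\{0,\dots,W\}$, with $W\ge1$.

| Problem | Compression | Excluded for compression | Correctable summaries ($\kappa=1$, no assumption) |
|---|---|---|---|
| $\kappa$-FBS | $O(K^{4/3})$ | $O(K^{4/3-\epsilon})$ under (A), counts in binary | $\Theta(K^{4/3})$ |
| $\kappa$-BM | $2^{O(\sqrt K)}W$, randomized | $K^{O(1)}$ under (A); $2^{O(K^{1/2-\epsilon})}$ under (B) | between $2^{\Omega(\sqrt K)}$ and $2^{O(\sqrt K)}W\log(n+n')$ |
| MSBM | $2^{O(\sqrt K)}W$, randomized | as for $\kappa$-BM | not considered |

Thus selection and matching, which are solved by the same method in [12], differ sharply in how much data they need. In particular, under (A) no polynomial time rule can reduce a two-covariate study to $K^{O(1)}$ samples while preserving whether a balanced matching of cost zero exists.

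The main tool expresses $r$ "big-$M$" constraints $y_j\le Ma_j$ by equations with coefficients $\pm1$ and total size $O(r\log^* r+\log M)$. The direct encoding has size of order $r\log M$, and would yield neither of the exponents $4/3$ and $1/2$. With this tool, a CNF formula in $r$ variables, with any number of distinct clauses, becomes a matching problem with two covariates of $O(r\log^*r)$ levels each.

Two cases are left open. The conditional bound for selection does not cover inputs that list the samples one by one. For matching, the bounds do not meet when $W$ is larger than $2^{O(\sqrt K)}$.

### 1.3. Paper overview

Section 2 develops the tools. Selection is treated in Section 3 and the two matching problems in Section 4, with the lower bound first in each case. Section 5 gives the unconditional lower bounds.

## 2. Preliminaries

Write $[d]=\{1,\dots,d\}$. The iterated logarithm $\log^*$ is taken to be at least $1$.

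### 2.1. Linear systems as fine balance constraints

A *core system* consists of integer variables with lower and upper bounds, and equations $\pm v_1\pm\dots\pm v_j=c$ in which a variable may be repeated. Its *size* is the number of occurrences of variables. Its *range* is the largest absolute value of a bound.

We use the following devices freely:

- An inequality needs one slack variable.
- Multiplication by a constant $c\ge2$ has size $O(\log c)$, by repeated doubling.
- A sum $\sum_{j\le r}2^jv_j$ has size $O(r)$, by Horner's rule.
- A Boolean gate on $0/1$ variables has size $O(1)$.

Auxiliary variables are given bounds large enough for their intended values.

A *$P$-class system* is a core system together with integer *outer variables* $0\le z\le u_z$ and *outer equations*. An outer equation sets a sum of distinct outer variables equal to a constant or to a core variable. The outer equations are divided into $P$ classes, and an outer variable occurs in at most one equation of each class. We also require a given number $N$ such that the outer variables sum to $N$ in every solution. The size of such a system counts only the occurrences of core variables.

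**Lemma 2.1.** *Fix $P\ge3$. Consider a $P$-class system of size $m$ and range $U$ with $e_p$ equations in class $p$. One can compute in polynomial time the counts of a study with $P$ covariates such that:*

1. *covariate $p$ has $O(m+e_p)$ levels;*
2. *there are $O(mU+N+\sum_z u_z)$ samples;*
3. *some set of controls is $\kappa$-finely balanced with $\mathcal T$ if and only if the system has a solution.*

*Proof.* First let $\kappa=1$. We describe batches of identical controls, and give each level a *target*, which will be its number of treatment samples.

Shift each core variable so that $0\le v\le U_v$. If $v$ occurs $d_v$ times, create batches $v_1,\dots,v_{6d_v}$ of $U_v$ controls each. For $1\le h<6d_v$, create a level with target $U_v$ whose only controls are the batches $v_h$ and $v_{h+1}$. This level belongs to the covariate in $\{1,2,3\}$ that is congruent to $h$ modulo $3$. These targets are met exactly when, for some value of $v$, each odd batch contributes $v$ controls and each even batch contributes $U_v-v$.

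Batch $v_h$ has no level yet in the covariate in $\{1,2,3\}$ congruent to $h+1$, nor in any covariate $p\ge4$. Hence any six consecutive batches include, for each parity and each covariate, a batch of that parity with no level in that covariate. Reserve six consecutive batches for each occurrence of $v$. For each outer variable $z$, create one batch of $u_z$ controls.

Next create a level for each equation. It belongs to covariate $p$ for an outer equation of class $p$, and to covariate $1$ for a core equation. Move the core variables to the left side, and start with the right side as the target. Put in the level the batches of the outer variables of the equation. For a term $+v$, put in a reserved odd batch that has no level in this covariate. For a term $-v$, put in such an even batch and add $U_v$ to the target.

Let $n=N+3\sum_v d_vU_v$. In each covariate, all remaining batches go to a *dump* level, whose target makes the targets of that covariate sum to $n$. A selection that meets all targets gives a solution of the system. Conversely, a solution selects exactly $n$ controls, so it meets the dump targets as well as the others. If some target is negative, the system therefore has no solution, and we output a fixed negative instance. Otherwise we form $n$ treatment samples with the targets as level sizes, by filling the levels of each covariate in order. Note that this treatment group does not depend on the bounds $u_z$.

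For $\kappa>1$, add a level $*$ to every covariate. For each old level with target $\ell$, add $(\kappa-1)\ell$ controls that lie in this level and have level $*$ in all other covariates. Also add $(P-1)n$ treatment samples and $(P-1)n$ controls with level $*$ in all covariates. Each level $*$ now has exactly $\kappa$ times as many controls as treatment samples, so all new controls must be selected. The old controls must then meet the old targets. ∎

### 2.2. A short encoding of many big-$M$ constraints

For positive integers $r$ and $M$, let
$$\Sigma(r,M)=\{(a,y,y')\in\{0,1\}^r\times\mathbb Z^r\times\mathbb Z^r:\ 0\le y_j\le Ma_j,\ \ 0\le y'_j\le M(1-a_j)\ \text{ for all }j\}.$$
We first reduce all these constraints to one quadratic equation.

**Lemma 2.2.** *There is an injective map $a\mapsto x(a)$ on $\{0,1\}^r$, and a core system of size $O(r+\log M)$ and range $(2^rM)^{O(1)}$, with the following property. The variables include $a,y,y'$ and two integers $x,q$ with $|x|<2^r$ and $0\le q<4^r$. A tuple $(a,y,y',x)$ extends to a solution with $q=x^2$ if and only if $(a,y,y')\in\Sigma(r,M)$ and $x=x(a)$.*

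*Proof.* Use variables $a_j\in\{0,1\}$, $0\le y_j,y_j'\le M$, $v_j^+,v_j^-\ge0$ and $w_j$, with $w_0=0$. For $j\in[r]$ impose
$$v_j^++v_j^-=w_{j-1}+2^{j-1}M,\qquad v_j^+-v_j^-=w_j,\tag{2.1}$$
$$a_j\le v_j^+,\qquad y_j\le v_j^+,\qquad 1-a_j\le v_j^-,\qquad y_j'\le v_j^-.\tag{2.2}$$
Also impose
$$w_r=Mx,\qquad \sum_{j=1}^r2^jw_{j-1}+\frac{4^r-1}{3}M=Mq.\tag{2.3}$$
The size is $O(r+\log M)$, since constant terms are not counted. By (2.1),
$$w_j^2+4v_j^+v_j^-=w_{j-1}^2+2^jMw_{j-1}+4^{j-1}M^2.$$
Summing over $j$ and using (2.3) gives
$$M^2(q-x^2)=4\sum_{j=1}^r v_j^+v_j^-.$$

Suppose $q=x^2$. Then $v_j^+v_j^-=0$ for every $j$. By (2.2), $a_j=1$ forces $v_j^-=0$, and $a_j=0$ forces $v_j^+=0$. Hence $(a,y,y')\in\Sigma(r,M)$ and
$$w_j=(2a_j-1)(w_{j-1}+2^{j-1}M).\tag{2.4}$$
Define $x(a)$ as the value of $w_r/M$ given by this recursion.

Conversely, take $(a,y,y')\in\Sigma(r,M)$ and define $w_j$ by (2.4). By induction, $w_j$ is a multiple of $M$ and $M\le|w_j|\le(2^j-1)M$ for $j\ge1$. The positive and negative parts of $w_j$ therefore satisfy (2.1) and (2.2). The same summation shows that (2.3) holds with $x=x(a)$ and $q=x^2$.

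Finally, the sign of $w_j$ determines $a_j$, and $|w_j|$ determines $w_{j-1}$. So $x(a)$ determines $a$. ∎

**Lemma 2.3.** *There is a core system of size $O(r\log^*r+\log M)$ and range $(2^rM)^{O(1)}$ whose solutions project exactly onto $\Sigma(r,M)$. It can be built in time polynomial in $r$ and $\log M$.*

*Proof.* If $r$ is at most a large constant $r_0$, write the constraints directly. Otherwise take the system of Lemma 2.2 and enforce $q=x^2$ as follows.

Take the shortest initial segment of the primes whose product is at least $2^r$. Since $|q-x^2|<4^r$, it suffices to enforce $q\equiv x^2\pmod{\pi^2}$ for each of these primes $\pi$. Let $r_\pi=\lceil\log_2\pi\rceil$. Recursively construct a system for $\Sigma(r_\pi,\pi^2)$, and call its distinguished variables $(\alpha_i,\beta_i,\beta'_i)$ for $0\le i<r_\pi$. Add the equations
$$\alpha=\sum_i2^i\alpha_i,\qquad \gamma=\sum_i2^i\beta_i,\qquad \beta_i+\beta_i'=\beta\quad\text{for all }i.$$
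They force $\beta_i=\alpha_i\beta$, and hence $\gamma=\alpha\beta$. They allow every pair with $0\le\alpha<\pi$ and $0\le\beta<\pi^2$.

With three new integer variables, add
$$x=\alpha+\pi z_1,\qquad 2x-\alpha=\beta+\pi^2z_2,\qquad q=\gamma+\pi^2z_3.$$
The number $x^2-\alpha(2x-\alpha)=(x-\alpha)^2$ is divisible by $\pi^2$. So these equations can be satisfied exactly when $q\equiv x^2\pmod{\pi^2}$. Apart from the recursive system, their size is $O(r_\pi)$.

By Chebyshev's estimates, there are $O(r/\log r)$ primes in the segment and each is $O(r)$. Hence $\sum_\pi r_\pi\le r+O(r/\log r)$. If $r_0$ is large enough, we also have $r_\pi\le2\log_2r\le\sqrt r$. Let $T(r)$ be the largest size of the construction over $M\le4^r$. Since $\pi^2\le4^{r_\pi}$, there is a constant $c$ with
$$\frac{T(r)}r\le c+\Big(1+\frac c{\log r}\Big)\max_\pi\frac{T(r_\pi)}{r_\pi}.$$
The recursion has depth $O(\log^*r)$. Along it $\log r$ at least halves at each step, so the product of the factors $1+c/\log r$ is bounded. Thus $T(r)=O(r\log^*r)$. A general $M$ adds $O(\log M)$, at the top level only. All intended values are at most $(2^rM)^{O(1)}$ in absolute value. ∎

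### 2.3. Composition and proximity

The next lemma is a quantitative form of Drucker's theorem [7]. We need it for superpolynomial $t$, so a proof is given in Appendix A.

**Lemma 2.4.** *There is a constant $c$ with the following property. Let $\{0,1\}^s$ be partitioned into $X_0$ and $X_1$. Suppose a randomized circuit of size $T$ maps $t$-tuples of $s$-bit strings to $g$-bit strings, and the output determines, with probability at least $2/3$, whether some entry of the tuple lies in $X_1$. If $t\ge csg$, then $X_0$ is recognized by a nondeterministic circuit of size $(Tst)^{O(1)}$.*

For the upper bounds we use *conformal decomposition* [3]. Let an integer matrix have $N$ columns, and let all its subdeterminants be at most $\Delta\ge1$ in absolute value. Then every real vector $v$ in its kernel is a sum of at most $N$ terms $\lambda_ig_i$. Here $\lambda_i\ge0$, and $g_i$ is a nonzero integer kernel vector with $\|g_i\|_\infty\le\Delta$. Each nonzero entry of $g_i$ has the sign of the corresponding entry of $v$.

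In the upper bounds we order the covariates so that $k_1\ge k_2\ge\cdots$. By adding or removing covariates with one level, we may assume that $P\ge3$ and that $k_p\ge2$ for $p\ge4$.

**Lemma 2.5.** *Let $j\in\{1,2\}$. Suppose an integer matrix consists of a totally unimodular matrix with at most $2k_1$ rows, and at most $d=Pk_{j+1}$ further rows in which each column has $\ell_1$-norm at most $2P$. Then its subdeterminants are at most $2^{O(K^{1/(j+1)})}$ in absolute value. For fixed $P$ they are also at most $2^{O(k_1)}$.*

*Proof.* Laplace expansion along the further rows bounds every subdeterminant by
$$\binom{2k_1+d}{d}(2P)^d\le\big(2eP(1+2k_1/d)\big)^d.$$
Since $\ln(1+x)\le(j+1)x^{1/(j+1)}$, the logarithm of this bound is
$$O\big(P\log P\cdot(k_1k_{j+1}^j)^{1/(j+1)}\big).$$
This gives the second claim. The first follows from $k_1k_{j+1}^j\le k_1k_2k_3\le K/2^{P-3}$. ∎

## 3. Compressing the selection ($\kappa$-FBS) problem

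We first show that the counts of a study can serve as a memory from which the balance constraints read one entry. We then give a compression of matching size.

### 3.1. The lower bound for $P\ge3$

**Theorem 3.1.** *Assume (A), and fix $P\ge3$ and $\epsilon>0$. The $\kappa$-FBS problem with $P$ covariates of at most $k$ levels each, and with counts given in binary, has no randomized compression of size $O(k^{P+1-\epsilon})$. In particular, for $P=3$ it has none of size $O(K^{4/3-\epsilon})$.*

*Proof.* Let $D=2^\omega-1$, and let $(u_i)_{i\in[d]^P}$ be a table of integers in $[0,D]$. We build a system that chooses an index $i$ and reads the bits of $u_i$.

Take the system of Lemma 2.3 for $\Sigma(Pd,D)$, with its variables $a_{p,j},y_{p,j}$ indexed by $p\in[P]$ and $j\in[d]$. For each $i\in[d]^P$, introduce outer variables
$$0\le z_i\le u_i,\qquad 0\le z_i'\le D-u_i.$$
For each $j\in[d]$ the outer equations are
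$$\sum_{i:\,i_1=j}z_i=X_j,\qquad\sum_{i:\,i_1=j}z'_i=X'_j\qquad\text{(class 1)},$$
$$\sum_{i:\,i_p=j}(z_i+z_i')=y_{p,j}\qquad\text{(class }p\ge2).$$
Here $X_j,X_j'\in[0,D]$ are core variables. With new $0/1$ variables $b_h$, add the core equations
$$X_j+X_j'=y_{1,j},\qquad\sum_ja_{p,j}=1,\qquad\sum_jy_{1,j}=D,\qquad\sum_jX_j=\sum_{h=0}^{\omega-1}2^hb_h.$$

In a solution there is a unique index $i$ with $a_{p,i_p}=1$ for all $p$. The outer variables of every other index vanish, so $z_i+z_i'=D$. The two upper bounds force $z_i=u_i$, and thus $b$ is the binary expansion of $u_i$. Conversely, every index $i$ occurs in some solution. This is a $P$-class system with $N=D$. Apart from the part given by Lemma 2.3, its size is $O(d+\omega)$.

Now take $t=d^{P+1}$ instances of 3-SAT, each encoded by $s$ bits. Put $\omega=ds$ and store $d$ instances in each $u_i$. Add to the core a Boolean circuit of size $d\,s^{O(1)}$, with free witness bits, which checks that one of the $d$ instances in $b$ is satisfied. Require its output to be $1$. The system has a solution exactly when one of the $t$ instances is satisfiable.

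Lemma 2.1, with threshold $B=|\mathcal T|$, gives an equivalent instance of $\kappa$-FBS with $k\le d\log^*d\cdot s^{O(1)}$. Its counts are computed in time polynomial in $d$ and $s$. Take $d=s^C$ for a large constant $C$. A compression of size $g=O(k^{P+1-\epsilon})$ then satisfies $t\ge csg$ for large $s$. By Lemma 2.4, unsatisfiability has nondeterministic circuits of polynomial size, contrary to (A). ∎

### 3.2. A compression of matching size

**Theorem 3.2.** *The $\kappa$-FBS problem has a deterministic compression of size $O(K^{4/3})$ whose output is also a correctable summary. For a fixed number $P$ of covariates with at most $k$ levels each, its size is $O(k^{P+1})$.*

*Proof.* An input shorter than $K$ is returned unchanged. Otherwise let $H$ be the incidence matrix of levels against level intersections. As in [12], the problem is to maximize $c\cdot x$ over $x\in\mathbb Z^{2K}$ subject to
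$$[\kappa H\mid-H]\,x=0,\qquad 0\le x\le u.$$
Here $u$ is the vector of counts, and $c\cdot x$ is the number of selected treatment samples.

The rows of $[H\mid-H]$ for the first two covariates form a totally unimodular matrix. So Lemma 2.5 bounds the subdeterminants of $[H\mid-H]$ by $\Delta=2^{O(K^{1/3})}$. Scaling the control coordinates by $\kappa$ shows that the kernel of $[\kappa H\mid-H]$ has conformal decompositions with $\|g_i\|_\infty\le\kappa\Delta$.

Compute an optimum $x^*$ of the linear relaxation. Let $\tilde u$ be the counts after at most $K$ corrections, so that $\|\tilde u-u\|_\infty\le K$. Let $z$ be an integer optimum for $\tilde u$. Write $z-x^*=\sum_i\lambda_ig_i$ conformally, and set
$$g=\sum_i\max\{\lfloor\lambda_i\rfloor-K,\,0\}\,g_i.$$
In every coordinate where $g$ is nonzero, $z-x^*-g$ has the same sign as $g$ and absolute value at least $K$. Therefore $0\le x^*+g\le u$ and $0\le z-g\le\tilde u$. The first of these gives $c\cdot g\le0$. The second then shows that $z-g$ is an integer optimum for $\tilde u$. Its $\ell_\infty$-distance from $x^0=\lfloor x^*\rfloor$ is at most
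$$R_0=2K(K+1)\kappa\Delta+1.$$

It is thus enough to search this neighborhood of $x^0$. We store:

- the numbers $k_p$;
- $\min\{x_I^0,R_0\}$ and $\min\{u_I-x_I^0,R_0+K\}$ for each coordinate $I$;
- the vector $[\kappa H\mid-H]x^0$, whose entries are $O(K)$;
- the number $B-c\cdot x^0$, clipped to $[-KR_0,KR_0+1]$.

From these data and the corrections, the decoder finds the optimum minus $c\cdot x^0$, and hence the answer. The size is $O(K\log R_0)$, which gives both bounds by Lemma 2.5. ∎

## 4. Compressing the matching ($\kappa$-BM and MSBM) problems

Distances can act as one more covariate, whose levels are not counted in $K$. We use these levels to hold the clauses of a formula.

### 4.1. The lower bound for two covariates

**Theorem 4.1.** *A CNF formula with $r$ variables and $M\ge1$ clauses can be mapped in polynomial time to a study with two covariates, $0/1$ distances, and $O((r+\log M)\log^*M)$ levels per covariate. On this study $\kappa$-BM is feasible and coincides with $\kappa$-MSBM. The optimum is zero if and only if the formula is satisfiable.*

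*Proof.* Split the variables into $\lceil r/h\rceil$ blocks of size at most $h=\lceil\log_2(M+1)\rceil$, and apply Lemma 2.3 to each block. This gives a core system for $\Sigma(r,M)$ of size $O((r+\log M)\log^*M)$ and range $(M+1)^{O(1)}$. Regard $a$ as a truth assignment. For a literal $l$ on variable $j$, write $y_l$ for $y_j$ if $l$ is positive and for $y_j'$ otherwise. Then $y_l$ is zero if $l$ is false, and is free in $[0,M]$ if $l$ is true.

For each clause $C$ and each literal $l$, introduce an outer variable $z_{C,l}$. Its upper bound is $1$ if $l\in C$ and $0$ otherwise. The outer equations are
$$\sum_Cz_{C,l}=y_l\quad\text{for each }l\ \ \text{(class 1)},\qquad\sum_lz_{C,l}=1\quad\text{for each }C\ \ \text{(class 3)}.$$
They say that each clause chooses one of its true literals. This is a 3-class system with $N=M$, and it has a solution exactly when the formula is satisfiable.

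Lemma 2.1 gives a study with polynomially many samples, whose first two covariates have the claimed number of levels. Define the distance between two samples to be $0$ if they share their third level and $1$ otherwise. Then discard the third covariate. A set of controls has an assignment of cost zero exactly when it is $\kappa$-finely balanced with $\mathcal T$ on the discarded covariate.

Finally, for each treatment sample add $\kappa$ controls with the same two levels, at distance $1$ from all treatment samples. This creates no new solution of cost zero. It ensures that all of $\mathcal T$ can be balanced, so $\kappa$-BM is feasible and equals $\kappa$-MSBM. ∎

**Corollary 4.2.** *Consider $\kappa$-BM or $\kappa$-MSBM with two covariates, $0/1$ distances and $B=0$. Suppose it has a randomized compression of size $g(K)$, with $g$ nondecreasing. Then the unsatisfiable 3-CNF formulas in $r$ variables have nondeterministic circuits of size polynomial in $r$ and $g(K_r)$, where $K_r=O((r\log^*r)^2)$. Hence size $K^{O(1)}$ is impossible under (A), and size $2^{O(K^{1/2-\epsilon})}$ is impossible under (B) for every $\epsilon>0$.*

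*Proof.* Encode a 3-CNF formula in $r$ variables by the set of its clauses, using $s=O(r^3)$ bits. Let $h\le r$, and let $\varphi_b$ be such a formula for each $b\in\{0,1\}^h$. Introduce $h$ new variables. To every clause of $\varphi_b$, append the $h$ literals on the new variables that are false under $b$. The conjunction of all the resulting clauses is satisfiable exactly when some $\varphi_b$ is. By Theorem 4.1, it gives a study with $K\le K_r=O((r\log^*r)^2)$.

Choose the least $h$ with $2^h\ge cs(g(K_r)+1)$. If $h\le r$, compress this study and apply Lemma 2.4. If $h>r$, a circuit that tries all assignments is already small enough. ∎

### 4.2. A randomized compression for bounded distances

**Theorem 4.3.** *With distances in $\{0,\dots,W\}$, the problems $\kappa$-BM and MSBM have randomized compressions of size $2^{O(\sqrt K)}W$. The $\kappa$-BM problem also has correctable summaries of size $2^{O(\sqrt K)}W\log(n+n')$.*

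*Proof.* For $\kappa$-BM, replace each treatment sample by $\kappa$ copies, as in [12]. For a matching $\mathcal M$ between the two groups, let $y(\mathcal M)\in\mathbb Z^{2K}$ count the matched samples of each group in each level intersection. Define a matrix $A$ so that $Ay$ lists the treatment count minus the control count in each level, followed by the total treatment count. Let $\mathrm{opt}(b)$ be the least cost of a matching with $Ay=b$.

In both problems we know a vector $b$ and a number $\rho=2^{O(\sqrt K)}$ such that the required value is $\mathrm{opt}(b')$ for some $b'$ with $\|b'-b\|_\infty\le\rho$.

- For $\kappa$-BM, take $b=(0,\kappa n)$. Corrections amount to changing the level coordinates of $b$ by at most $\rho=\kappa K$.
- For MSBM, take $b=(0,c\cdot x^0)$ and $\rho=KR_0$, from the proof of Theorem 3.2. We store the string built there, from which the decoder computes $b'-b$.

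*Step 1: a reference matching.* Minimize the cost over fractional matchings with $\|Ay-b\|_\infty\le\rho$. If there is no such fractional matching, every relevant $b'$ is infeasible and we record this. Otherwise let $y^*$ be the counts of an optimum. By duality, this optimum minimizes $\text{cost}+\theta\cdot Ay$ over all fractional matchings, for a vector $\theta$ that we can compute.

Minimize the latter objective subject to $\lfloor y^*\rfloor\le y\le\lceil y^*\rceil$. This is a network flow problem, so it has an integral optimum $\mathcal M_0$, and $\mathcal M_0$ also minimizes that objective over all matchings. Put $y^0=y(\mathcal M_0)$. Then $\mathcal M_0$ is cheapest among the matchings with $Ay=Ay^0$, and $\|Ay^0-b\|_\infty\le\rho+2K$.

*Step 2: proximity.* Suppose $b'$ is feasible. Among its optimal matchings, let $\mathcal M$ have the smallest symmetric difference with $\mathcal M_0$. Switching a component of this difference changes $Ay$ by some vector. No nonempty set of these vectors sums to zero. Indeed, switching such a set of components in $\mathcal M_0$ could not lower the cost. Switching them in $\mathcal M$ would then give an optimal matching closer to $\mathcal M_0$.

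A cycle does not change $y$, and a path changes the status of its two ends only. So there are at most $4K^2$ different change vectors. Let them be the columns of $\hat A$. In the rows of the first covariate, each column is zero or has one $+1$ and one $-1$. In the other rows it has $\ell_1$-norm at most $2P$. Lemma 2.5 therefore bounds the subdeterminants of $[\hat A\mid-I]$ by $2^{O(\sqrt K)}$.

Let $\mu$ list the numbers of components of each kind, and let $e=b'-Ay^0$. Decompose the kernel vector $(\mu,e)$ conformally as $\sum_i\lambda_ig_i$. If $g_i$ vanishes on the coordinates of $e$, then $\lambda_i<1$, since no set of components sums to zero. Otherwise $\lambda_i\le\|e\|_\infty\le2\rho+2K$. Hence there are $2^{O(\sqrt K)}$ components, and
$$\|y(\mathcal M)-y^0\|_1\le R$$
for an explicit $R=2^{O(\sqrt K)}$.

*Step 3: costs as orders of determinants.* Call $y$ *admissible* if it is the count vector of a matching. This means that it lies between $0$ and the counts of the study, and that its treatment and control totals agree. Let $f(y)$ be the least cost of a matching with count vector $y$. Changing the set of matched samples, and pairing arbitrarily those left without a partner, shows that
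$$|f(y)-f(y')|\le W\|y-y'\|_1\tag{4.1}$$
for admissible $y$ and $y'$.

Consider a coordinate $I$ of $y$, with its $u_I$ samples. Add $u_I-y^0_I+R$ ordered *dummy* nodes on the opposite side of the bipartite graph, joined at cost zero to these samples only. For admissible $y$ with $\|y-y^0\|_1\le R$, let $G_y$ be induced by all the samples and the first $u_I-y_I$ dummies of each $I$. The least cost of a perfect matching of $G_y$ is $f(y)$.

Work over a prime field of order between $6(\kappa n+n')$ and $12(\kappa n+n')$. Let $Z$ be the bipartite adjacency matrix of the whole graph, in which an edge of cost $\delta$ has entry $\xi\tau^\delta$. Here $\tau$ is an indeterminate and the coefficients $\xi$ are independent and uniform. Let $Z_y$ be the submatrix of $G_y$.

The polynomial $\det Z_y$ has no power of $\tau$ below $\tau^{f(y)}$. The coefficient of $\tau^{f(y)}$ is a nonzero polynomial in the $\xi$'s of degree at most $\kappa n+n'$. By the Schwartz–Zippel lemma it vanishes with probability at most $1/6$. So with probability at least $2/3$, it is nonzero both for $y^0$ and for $y(\mathcal M)$. We assume this from now on. If it fails for $y^0$, the output is arbitrary.

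*Step 4: a small matrix with the same orders.* Let $\hat Z=[I\mid Z]$. Its columns correspond to the nodes, with the identity columns standing for the row nodes. Let $J_y$ consist of the row nodes outside $G_y$ and the column nodes inside $G_y$, and put $J_0=J_{y^0}$. Then $\det\hat Z[J_y]=\pm\det Z_y$. For $\Pi=\hat Z[J_0]^{-1}\hat Z$, with rows indexed by $J_0$, we get
$$\frac{\det Z_y}{\det Z_{y^0}}=\pm\det\Pi[J_0\setminus J_y,\ J_y\setminus J_0].\tag{4.2}$$
This minor has at most $R$ rows. Its indices lie in the set $E$ formed by the last $2R$ dummies of each coordinate, or all of them if there are fewer. Thus $|E|\le4KR$.

By Cramer's rule, an entry of $\Pi[J_0\cap E,\,E\setminus J_0]$ is a quotient with denominator $\det Z_{y^0}$. Its numerator is, up to sign, the determinant of a graph that differs from $G_{y^0}$ in two dummies. By (4.1), the Laurent expansion of the entry has no power below $\tau^{-2W}$.

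Store the coefficients of these entries up to $\tau^{3WR}$. The discarded terms affect a minor with at most $R$ rows only in powers above $\tau^{3WR-2WR}$. So the stored data determine (4.2) up to $\tau^{WR}$, and by (4.1) we have $f(y)-f(y^0)\le WR$.

Also store the numbers $k_p$, the vector $Ay^0-b$, the numbers $\min\{y^0_I,R\}$ and $\min\{u_I-y_I^0,R\}$, and $B-f(y^0)$ clipped to $[-WR-1,WR]$. The decoder enumerates the differences $y-y^0$ of $\ell_1$-norm at most $R$ for which $y$ is admissible and $Ay=b'$. If there are none, then $b'$ is infeasible by Step 2. Otherwise the lowest power of $\tau$ that occurs in any of the minors (4.2) is $\mathrm{opt}(b')-f(y^0)$.

*Step 5: size and time.* The string has $2^{O(\sqrt K)}W\log(n+n')$ bits, which proves the claim on correctable summaries. It is built in time polynomial in $R$, $W$ and the input length. For the compression, an input shorter than $RW$ is returned unchanged, so the time is polynomial. If $\log(n+n')$ exceeds a suitable polynomial in $K$, the algorithms of [12] decide the instance in polynomial time. Otherwise the factor $\log(n+n')$ is absorbed in $2^{O(\sqrt K)}$. ∎

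## 5. Unconditional lower bounds for correctable summaries

Corrections can supply both $x$ and $x^2$ to the system of Lemma 2.2. This removes the need for Lemma 2.3, and with it the factor $\log^*$.

**Theorem 5.1.** *Let $\kappa=1$ and consider instances with at most $K$ level intersections. In the worst case, correctable summaries need*

1. *$\Omega(K^{4/3})$ bits for FBS with three covariates, and*
2. *$2^{\Omega(\sqrt K)}$ bits for BM with two covariates, $0/1$ distances and $2^{O(\sqrt K)}$ samples.*

*Proof.* Call a $0/1$ core variable an *input* if its value is fixed by an equation of its own. To the system of Lemma 2.2, add equations that express $x+2^r$ and $q$ in binary, with the $3r+1$ digits as inputs. The size remains $O(r+\log M)$. Setting the inputs according to $x(a)$ and $x(a)^2$ enforces the constraints of $\Sigma(r,M)$ and fixes the vector $a$. We use this system in place of Lemma 2.3.

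For FBS, take the table-reading system from the proof of Theorem 3.1, with $P=3$ and $\omega=d$. Add inputs $e_h$ and the inequalities $b_h\ge e_h$. The table holds $d^4$ *data bits*. For each index $i$ and position $h$, some setting of the inputs makes the system solvable exactly when bit $h$ of $u_i$ is $1$. The size is $O(d)$, so Lemma 2.1 gives a study with $O(d^3)$ level intersections. We take $B=|\mathcal T|$.

For BM, take one data bit for each $a\in\{0,1\}^r$, and a formula with one clause for each $a$. If the bit is $0$, this is the clause falsified only by $a$. If the bit is $1$, it contains all literals. Then $a$ satisfies the formula exactly when its bit is $1$. Use the outer variables and equations of Theorem 4.1 with $M=2^r$. Apply Lemma 2.1, turn the third covariate into distances as before, and take $B=0$. The study has $O(r^2)$ level intersections and $2^{O(r)}$ samples.

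In both cases, each data bit is tested by a setting of the inputs. The data bits enter only through the bounds of outer variables, so the targets and the treatment group do not depend on them. The targets of each testing setting are nonnegative, because the system is solvable for some choice of the data.

Summarize the study in which all inputs are zero. Raising an input to $1$ raises the target of its level in the first covariate by one, and lowers the target of the dump level by one. This is achieved by a single correction that moves a treatment sample between these two levels. The inputs are fewer than the levels of the first covariate. So each data bit is tested by a permitted list of corrections that does not depend on the data.

Choose the data bits independently and uniformly. Each can be recovered from the summary with probability at least $2/3$. By Fano's inequality, the summary has at least $1-H_2(1/3)>0$ bits per data bit, where $H_2$ is the binary entropy. Taking $d=\Theta(K^{1/3})$ and $r=\Theta(\sqrt K)$ gives the two bounds. ∎

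## Appendix A. Proof of the composition lemma

The argument for Lemma 2.4 follows the ideas of [5, 7, 10]. Repeat the circuit $O(s)$ times and decode by majority, so that the error is at most $\eta=2^{-s-5}$. If $c$ is large, the output has at most $t/200$ bits. We may assume that $X_0$ is nonempty, and fix $\bot\in X_0$. Let $V\subseteq X_0$ be nonempty.

Given a tuple in $V^t$, replace each entry by $\bot$ according to an independent fair coin, and run the circuit. The mutual informations between the individual coins and the output sum to at most $t/200$. Compare the output distributions for the two values of one coin. By Pinsker's inequality, their total variation distance, averaged over the positions, is at most $1/10$.

Averaging over $V^t$, we can fix a position and the entries in all other positions so that the following holds. Let $D_x$ be the output distribution with $x$ in the chosen position, the other entries still being replaced at random, and let $D=D_\bot$. Then the distance between $D_x$ and $D$, averaged over $x\in V$, is at most $1/10$.

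Draw $y$ from $D$. For each $x$, the probability that $D_x(y)<D(y)/2$ is at most twice the distance between $D_x$ and $D$. By Markov's inequality, with probability at least $3/5$,
$$D_x(y)\ge D(y)/2\quad\text{for at least half of the }x\in V.\tag{A.1}$$
The probability that $y$ decodes to "yes" is at most $\eta$. For $x\in X_1$, the probability that $y$ decodes to "no" and $D_x(y)>D(y)/4$ is at most $4\eta$. Since $\eta+2^s\cdot4\eta<3/5$, some $y$ with $D(y)>0$ satisfies both (A.1) and
$$D_x(y)\le D(y)/4\quad\text{for all }x\in X_1.\tag{A.2}$$

The distribution $D_x$ is sampled by a circuit of size $(Tst)^{O(1)}$. The set lower bound protocol of Goldwasser and Sipser [11] is an Arthur–Merlin protocol that accepts when such a circuit outputs $y$ with at least a given probability, and rejects when it does so with at most half that probability. Reduce its error below $2^{-s}$ and fix Arthur's coins. This gives a nondeterministic circuit of size $(Tst)^{O(1)}$. By (A.1) and (A.2), it accepts at least half of $V$ and no element of $X_1$.

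Start with $V=X_0$, remove the accepted strings, and repeat. After at most $s+1$ rounds, the disjunction of the circuits recognizes $X_0$. ∎
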